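# On the Rigidity of the PE Decomposition in Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mejia Uzeda and Broucke showed that a regular regressor splits, along any complement of its PE subspace, into a persistently exciting (PE) part and a non-PE part. We ask whether a weaker notion of excitation could do the same, perhaps for all bounded regressors. Consider any condition implied by PE that is preserved by surjective linear maps, ignores bounded time intervals, and is Borel on scalar signals. Suppose it differs from PE and splits every regular regressor. We prove that it then accepts planar regressors for which the gradient law fails to converge at every gain, and whose information matrix has a least eigenvalue growing as slowly as one likes. An ultrafilter construction shows that the Borel hypothesis cannot be dropped. For regressors with only one weak direction, we also determine the growth that a Borel condition splitting all bounded regressors can guarantee along a sequence of times: $t/\log^p t$ is attainable if and only if $p>2$.

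## I. Introduction

What can be learned about a parameter $\psi\in\mathbb R^q$ from the signal $w^\top(t)\psi$ depends on the excitation of the regressor $w(t)\in\mathbb R^q$. In this paper all regressors are bounded and measurable on $[0,\infty)$, and *planar* means $q=2$. For an estimate $\hat\psi$ with error $\tilde\psi:=\hat\psi-\psi$, the *gradient law* with gain $\Gamma\succ0$ is
$$\dot{\hat\psi}=-\Gamma we,\qquad e=w^\top\tilde\psi. \tag{1}$$
We say that it *converges* if $\tilde\psi\to0$ from every initial condition. The standard sufficient condition is the following.

**Definition 1.** A regressor $w$ is *persistently exciting* (PE) if, for some $\beta,T>0$ and all $t\ge0$,
$$\frac1T\int_t^{t+T}ww^\top d\tau\succeq\beta I. \tag{2}$$

A regressor is PE exactly when $\alpha^\top w$ is PE for every $\alpha\ne0$ [2, Lemma 2]. At the other extreme, it is *non-PE* if no $\alpha^\top w$ is PE. Mejia Uzeda and Broucke [1] drew attention to the fact that two non-PE signals can have a PE sum. They called $w$ *regular* if its non-PE set $\mathcal W^\star:=\{\alpha:\alpha^\top w\text{ is not PE}\}$ is a subspace, and they proved the *PE decomposition*. Below, $U_{\mathcal S}$ denotes a matrix whose columns form a basis of the subspace $\mathcal S$.

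**Proposition 1** ([1, Theorem 2]). *Let $w$ be regular and let $\mathcal W:=(\mathcal W^\star)^\perp$ be its PE subspace. For every complement $\mathcal V$ of $\mathcal W$, we have $w=U_{\mathcal W}w_1+U_{\mathcal V}w_2$ with $w_1$ PE and $w_2$ non-PE.*

The freedom to choose $\mathcal V$ is what allows adaptive load balancing with a general quadratic cost [3]. Other work on partial excitation takes a splitting as a hypothesis [4].

A separate literature weakens PE itself. *Generalized PE* asks for times $\tau_i\uparrow\infty$ and positive numbers $a_i,b_i$ such that
$$a_iI\preceq\int_{\tau_i}^{\tau_{i+1}}ww^\top d\tau\preceq b_iI,\qquad \sum_i\frac{a_i}{1+b_i^2}=\infty.$$
It suffices for convergence of (1) [5], [6], and it is sharp as a criterion on the sequences $(a_i,b_i)$ [7, Theorem 1.5].

This suggests a way to improve Proposition 1: replace PE by a weaker condition that is still useful, in the hope of enlarging the excited subspace and dispensing with regularity. The counterexample and the uniqueness theorem in [1] leave this possibility open, since both take Definition 1 as given. We study all candidate definitions at once.

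Section II defines the candidates. They must be preserved by surjective linear maps and must ignore bounded time intervals. Section III proves the main result. Among Borel candidates implied by PE that guarantee either convergence of (1) or some growth rate of information, only PE decomposes every regular regressor. Within this class, therefore, neither PE nor regularity can be relaxed. Section IV shows that the Borel hypothesis is necessary, but can be removed if a gradient-type law is required to identify the excited component. Section V treats two weaker requirements. It gives a sharp rate for regressors with one weak direction, and an impossibility result for open Borel conditions that split every regressor along a single complement.

Two ingredients are borrowed. It is well known that a slowly turning regressor can stall a gradient law; see [7] and its references. Lemma 3 adapts the classical category argument for finitely additive measures on the integers [8]. The overall outcome, a solution that exists by the axiom of choice but is never Borel, has a precedent in social choice [9].

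## II. Excitation Conditions

### A. Conditions and Their Decompositions

**Definition 2.** An *excitation condition* is a class $\mathcal C$ of regressors, of any dimensions $q\ge1$, such that:

- **(C1)** if $w\in\mathcal C$ and $L$ has full row rank, then $Lw\in\mathcal C$;
- **(C2)** the zero signal is not in $\mathcal C$, and changing a regressor on a bounded interval does not affect its membership.

The condition is *Borel* if its scalar members form a Borel subset of $L^2_{\rm loc}[0,\infty)$.

Any test written with countably many quantifiers over inequalities between integrals on bounded intervals is Borel. Examples of Borel excitation conditions are the class $\mathcal C_{\rm pe}$ of PE regressors and the classes
$$\mathcal C_{\rm en}:=\{w:\ \alpha^\top w\notin L^2\ \text{ for all }\alpha\ne0\},$$
$$\mathcal C_{\rm pw}:=\Big\{w:\ \limsup_{t\to\infty}\frac1t\int_0^t(\alpha^\top w)^2d\tau>0\ \text{ for all }\alpha\ne0\Big\}.$$
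Generalized PE is another example, since its scalar members are those of $\mathcal C_{\rm en}$. Excitation on a single finite interval is excluded by (C2).

We say that a direction $\alpha$ of $w$ *passes* if $\alpha^\top w\in\mathcal C$, and *fails* otherwise. The next definition is Proposition 1 with $\mathcal C$ in place of PE.

**Definition 3.** A regressor $w$ has a *$\mathcal C$-decomposition* with subspace $\mathcal S$ if, for every complement $\mathcal V$ of $\mathcal S$, we have $w=U_{\mathcal S}w_1+U_{\mathcal V}w_2$, where $w_1\in\mathcal C$ and all directions of $w_2$ fail. Components of dimension zero are omitted.

**Lemma 1.** *Let $\mathcal C$ be an excitation condition.*

*a) If $w$ has a $\mathcal C$-decomposition with subspace $\mathcal S$, then its set of failing directions is $\mathcal S^\perp$. If, in addition, all non-zero directions pass, then $w\in\mathcal C$.*

*b) Suppose $\mathcal C$ contains every regressor whose non-zero directions all pass. If the failing directions of $w$ form a subspace, then $w$ has a $\mathcal C$-decomposition.*

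*Proof.* Whenever $\mathcal S\oplus\mathcal V=\mathbb R^q$ and $w=U_{\mathcal S}w_1+U_{\mathcal V}w_2$, the non-trivial linear combinations of the components of $w_1$ are the signals $\alpha^\top w$ with $0\ne\alpha\in\mathcal V^\perp$. Those of $w_2$ correspond in the same way to $\mathcal S^\perp$.

a) All directions in $\mathcal S^\perp$ therefore fail. If $\alpha\notin\mathcal S^\perp$, then $\mathcal S+\alpha^\perp=\mathbb R^q$, so $\mathcal S$ has a complement $\mathcal V\subseteq\alpha^\perp$. Then $\alpha\in\mathcal V^\perp$ passes by (C1). If all non-zero directions pass, then $\mathcal S=\mathbb R^q$ and $w=U_{\mathcal S}w_1\in\mathcal C$.

b) Let $\mathcal S^\perp$ be the subspace of failing directions. Every complement $\mathcal V$ of $\mathcal S$ satisfies $\mathcal V^\perp\cap\mathcal S^\perp=\{0\}$, so all non-zero directions of $w_1$ pass. All directions of $w_2$ fail. ∎

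By part b), every regressor has both a $\mathcal C_{\rm en}$-decomposition and a $\mathcal C_{\rm pw}$-decomposition. The difficulty is to obtain a decomposition whose excited part comes with a guarantee.

### B. Effective Conditions

Let $G(t):=\int_0^tww^\top d\tau$ be the information matrix, with eigenvalues $\lambda_1(t)\le\lambda_2(t)\le\cdots$.

**Definition 4.** An excitation condition $\mathcal C$ is *effective* if at least one of the following holds:

- **(E1)** there is a function $\rho(t)\to\infty$ such that $\limsup_{t\to\infty}\lambda_1(t)/\rho(t)>0$ for every planar $w\in\mathcal C$;
- **(E2)** for every planar $w\in\mathcal C$, there is a gain $\Gamma\succ0$ for which (1) converges.

Property (E1) concerns all estimators. Suppose we measure $w^\top\psi+\zeta$, where $\|\psi\|\le1$ and $\|\zeta\|_{L^2}\le1$. Let $\alpha$ be a unit eigenvector for $\lambda_1(t)$. Both parameters $\pm\min\{1,\lambda_1(t)^{-1/2}\}\alpha$ are consistent with a zero measurement on $[0,t]$. Hence every estimator has worst-case error at least $\min\{1,\lambda_1(t)^{-1/2}\}$ at time $t$. Without (E1), no error rate can be promised on $\mathcal C$, even along a sequence of times.

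## III. Rigidity of the PE Decomposition

We first describe regressors that defeat the gradient law. We then show that a decomposition theorem forces a Borel condition to accept one of them.

### A. Slowly Turning Regressors

**Lemma 2.** *Let $x_0,x_1,\dots$ be vectors and let $n_0,n_1,\dots$ be unit vectors such that*
$$n_i^\top x_{i+1}=n_i^\top x_i=:b_i,\qquad \|x_{i+1}-b_in_i\|\le\varepsilon_i.$$
*If $\Delta:=\frac12\sum_i\|n_{i+1}-n_i\|^2\le1$, then $|b_i|\ge(1-\Delta)|b_0|-\sum_j\varepsilon_j$ for all $i$.*

*Proof.* Put $d_i:=\frac12\|n_{i+1}-n_i\|^2\in[0,1]$. Since $n_{i+1}^\top n_i=1-d_i$, we have $|b_{i+1}|\ge(1-d_i)|b_i|-\varepsilon_i$. Iterate and use $\prod_i(1-d_i)\ge1-\Delta$. ∎

**Proposition 2.** *Let $\tau_i\uparrow\infty$, let $\beta_1,\beta_2>0$, and let $\nu_i$ be unit vectors with $\sum_i\|\nu_{i+1}-\nu_i\|^2<\infty$. Suppose that $\nu_i^\top w=0$ on $[\tau_i,\tau_{i+1})$, and that this interval contains $i$ disjoint intervals $J$ satisfying*
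$$\beta_1(I-\nu_i\nu_i^\top)\preceq\int_Jww^\top d\tau\preceq\beta_2I.$$
*Then (1) converges for no $\Gamma\succ0$.*

*Proof.* Put $x:=\Gamma^{-1/2}\tilde\psi$ and $\phi:=\Gamma^{1/2}w$, so that $\dot x=-\phi\phi^\top x$. Let $n_i$ be the unit vector along $\Gamma^{-1/2}\nu_i$. The map $\nu_i\mapsto n_i$ is Lipschitz, so $\sum_i\|n_{i+1}-n_i\|^2<\infty$.

On $[\tau_i,\tau_{i+1}]$, the number $n_i^\top x$ is constant, and the component $z$ of $x$ in $n_i^\perp$ satisfies $\dot z=-\phi\phi^\top z$. On $n_i^\perp$, the eigenvalues of each $\int_J\phi\phi^\top d\tau$ lie between $c_1:=\beta_1\lambda_{\min}(\Gamma)$ and $c_2:=\beta_2\|\Gamma\|$.

We recall the usual contraction estimate. Let $E:=\int_J(\phi^\top z)^2d\tau$, and let $z_0$ be the value of $z$ at the start of $J$. By the Cauchy–Schwarz inequality, $\|z-z_0\|\le\sqrt{qc_2E}$ on $J$. Therefore
$$\sqrt{c_1}\|z_0\|\le\|\phi^\top z_0\|_{L^2(J)}\le(1+qc_2)\sqrt E.$$
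Since $\|z\|^2$ drops by $2E$ across $J$, the norm $\|z\|$ contracts by a factor $\kappa<1$ independent of $i$ and $J$.

Take the solution with $x(\tau_K)=n_K$. Its norm is at most $1$ after time $\tau_K$. For large $K$, Lemma 2 applies to the sequence $x(\tau_i)$, $i\ge K$, with $\varepsilon_i=\kappa^i$, and gives $\|x(\tau_i)\|\ge1/2$. This solution extends backward to $t=0$. ∎

### B. A Category Argument

Given a condition $\mathcal C$, consider the following property of a scalar signal $v$.

- **(D)** For every bounded measurable $g(t)\in\mathbb R^2$, the regressor $vg$ has a $\mathcal C$-decomposition.

Fix unbounded sequences $0=t_0<t_1<\cdots$ and $0=s_0<s_1<\cdots$. We call the intervals $I_k:=[t_k,t_{k+1})$ *epochs*. For $a\in\{0,1\}^{\mathbb N}$, where $\mathbb N=\{0,1,\dots\}$, let $F_a$ be the piecewise affine interpolation of $F_a(j)=a_j$. It is $1$-Lipschitz and takes values in $[0,1]$. Define
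$$f_a(t):=F_a(s_k),\qquad t\in I_k. \tag{3}$$

We use three facts about Polish spaces [10, Theorems 14.12, 21.6 and 8.47]:

- A function with Borel graph is Borel.
- A projection of a Borel set has the Baire property.
- In a countable product, a set that has the Baire property and is invariant under changes of finitely many coordinates is meager or comeager (the *zero–one law*).

**Lemma 3.** *Let $\mathcal C$ be a Borel excitation condition, and let the scalar $v\in\mathcal C$ satisfy (D). Then $(v,f_av)\in\mathcal C$ for some $a$.*

*Proof.* Let $\mathcal N$ be the set of bounded measurable scalar functions $g$ with $vg\notin\mathcal C$. By (D) and Lemma 1a), $\mathcal N$ is a vector space. It does not contain the constant $1$.

Suppose no $a$ works. By Lemma 1a), some non-trivial combination of $1$ and $f_a$ lies in $\mathcal N$. Hence there is a unique number $\Lambda(a)$ such that
$$f_a-\Lambda(a)\in\mathcal N.$$
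The map $(a,c)\mapsto(f_a-c)v$ is continuous into $L^2_{\rm loc}$. Thus $\Lambda$ has Borel graph and is Borel. Changing finitely many entries of $a$ changes $f_a$ only on a bounded interval, so by (C2) it does not change $\Lambda(a)$. The zero–one law, applied to the preimages of rational intervals, shows that $\Lambda$ equals a constant $c$ on a comeager set $\mathcal A$.

Fix $m\ge2$. For $y\in\{1,\dots,m\}^{\mathbb N}$, let $\pi_i(y)$ be the indicator sequence of $\{j:y_j=i\}$. Each $\pi_i$ is continuous and open, so $\pi_i^{-1}(\mathcal A)$ is comeager. Choose $y$ in all $m$ of these sets. Since $\sum_if_{\pi_i(y)}=1$,
$$1-mc=\sum_{i=1}^m\big(f_{\pi_i(y)}-c\big)\in\mathcal N.$$
Thus $mc=1$. This cannot hold for both $m=2$ and $m=3$. ∎

### C. The Main Result

**Theorem 1.** *Let $\mathcal C$ be a Borel excitation condition under which every regular planar regressor has a $\mathcal C$-decomposition. Suppose some member of $\mathcal C$ is not PE. Then, for every positive function $\rho(t)\to\infty$, there is a regular planar regressor $w\in\mathcal C$ such that:*

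*a) for all large $t$, the values of $w$ on $[\rho(t),t]$ lie on one line through the origin, and so $\lambda_1(t)\le\|w\|_\infty^2\rho(t)$;*

*b) the gradient law (1) converges for no $\Gamma\succ0$.*

*Proof.* By [2, Lemma 2] and (C1), some scalar $u\in\mathcal C$ is not PE. For bounded $g$ we have $|\alpha^\top ug|\le\|\alpha\|\|g\|_\infty|u|$. Hence $ug$ is non-PE, and in particular regular. It follows that $u$ satisfies (D).

Choose $t_{k+1}\ge t_k+1$ recursively so that $\rho(t)\ge t_k$ for all $t\ge t_{k+1}$. If $u\notin L^2$, require also that $\int_{I_k}u^2d\tau\ge k$.

Let $u_0$ equal $u$ on the even epochs and zero elsewhere, and put $u_1:=u-u_0$. By Lemma 1a), applied to $(u_0,u_1)$, at least one of these two signals is in $\mathcal C$. Call it $v$, and call the epochs of its parity *active*. The signal $v$ inherits (D). Lemma 3, with $s_k:=\log(1+k)$, provides
$$w:=(v,f_av)\in\mathcal C.$$
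This regressor has the form $ug$, so it is regular.

a) If $t\in I_{k+1}$, then $[\rho(t),t]\subseteq I_k\cup I_{k+1}$. On one of these epochs $w$ vanishes, and on the other it stays on a fixed line. Evaluating $G(t)$ at a unit normal to that line gives the bound.

b) If $u\in L^2$, the transition matrix of (1) has determinant $\exp(-\int_0^tw^\top\Gamma w\,d\tau)$. This is bounded away from zero, so (1) does not converge.

Otherwise, let $\tau_i$ be the start of the $i$-th active epoch $I_k$, and let $\nu_i$ be the unit vector along $(-F_a(s_k),1)$. Then
$$\|\nu_{i+1}-\nu_i\|\le s_{k+2}-s_k\le\frac2{k+1}.$$
Counting $i$ from zero, we have $k\ge i$, so $I_k$ contains $i$ disjoint intervals on which $u$ has unit energy. Proposition 2 applies with $\beta_1=1$ and $\beta_2=2$. ∎

**Theorem 2 (Rigidity).** *Let $\mathcal C\supseteq\mathcal C_{\rm pe}$ be an effective Borel excitation condition under which every regular regressor has a $\mathcal C$-decomposition. Then $\mathcal C=\mathcal C_{\rm pe}$, and only regular regressors have a $\mathcal C$-decomposition.*

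*Proof.* Suppose $\mathcal C\ne\mathcal C_{\rm pe}$. Theorem 1b) rules out (E2). Theorem 1a), applied to $\sqrt\rho$, rules out (E1) for any given $\rho$. This contradicts effectiveness. The last claim follows from Lemma 1a). ∎

Non-regular regressors exist [1, Section II-B]. Hence no effective Borel condition implied by PE decomposes all regressors. The theorem also shows that generalized PE fails to decompose some regular regressor. For Borel conditions that do decompose every regular regressor, there is a complete gap between rates: a guarantee as weak as $\limsup\lambda_1(t)/\log\log t>0$ already forces every member to be PE.

**Remark 1.** The slow growth in Theorem 1a) cannot be improved to boundedness. For $w\in\mathcal C_{\rm en}$ and any $M$, the compact sets $\{\alpha:\|\alpha\|=1,\ \alpha^\top G(t)\alpha\le M\}$ are nested and have empty intersection. Thus $\lambda_1(t)\to\infty$.

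**Remark 2.** Rigidity depends on the full class of regular regressors. Require (2) only for $t\in\bigcup_j[4^j,2\cdot4^j]$. This gives a Borel condition that is strictly weaker than PE and satisfies (E1) with $\rho(t)=t$. It rejects vanishing signals. By Proposition 1, it therefore decomposes every regressor whose non-PE directions vanish, as in [1, Assumption 1].

## IV. The Role of the Borel Hypothesis

We need a standard property of (1); compare [11, Section 2.7]. Along solutions, $\frac{d}{dt}\tilde\psi^\top\Gamma^{-1}\tilde\psi=-2e^2$. Thus $\tilde\psi$ is bounded and $e\in L^2$. For $\tau\in[t,t+T]$,
$$\|\tilde\psi(\tau)-\tilde\psi(t)\|\le\|\Gamma\|\|w\|_\infty\sqrt T\,\|e\|_{L^2[t,\infty)}.$$
Consequently, for every $T>0$,
$$\lim_{t\to\infty}\int_t^{t+T}\big(w^\top(\tau)\tilde\psi(t)\big)^2d\tau=0. \tag{4}$$

### A. A Condition That Decomposes Every Regressor

**Theorem 3.** *There is an excitation condition $\mathcal C\supseteq\mathcal C_{\rm pe}$ under which every regressor has a $\mathcal C$-decomposition, and such that every $w\in\mathcal C$ satisfies $\limsup\lambda_1(t)/t>0$ and makes (1) converge for every $\Gamma\succ0$.*

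*Proof.* Using the axiom of choice, take an ultrafilter $\mathcal U$ on $\mathbb N$ containing all sets of density one. Every member of $\mathcal U$ then has positive upper density. For integers $T\ge1$, define
$$R_T(w):=\lim_{n\to\mathcal U}\int_n^{n+T}ww^\top d\tau.$$
Let $w\in\mathcal C$ mean that $R_T(w)\succ0$ for some $T$. This is an excitation condition containing $\mathcal C_{\rm pe}$.

The subspaces $\operatorname{Ker}R_T(w)$ decrease with $T$, so they are eventually constant. Their final value is the set of failing directions, and it is $\{0\}$ exactly when $w\in\mathcal C$. Lemma 1b) gives the decomposition.

Suppose $R_T(w)\succ0$. For some $\varepsilon>0$, the set $A$ of all $n$ with $\int_n^{n+T}ww^\top d\tau\succeq\varepsilon I$ belongs to $\mathcal U$. Almost every time lies in at most $T$ of these windows, so
$$T\lambda_1(N+T)\ge\varepsilon\,|A\cap[0,N]|.$$
This proves the growth claim.

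Finally, let $\alpha:=\lim_{n\to\mathcal U}\tilde\psi(n)$. By (4), $\alpha^\top R_T(w)\alpha=0$, so $\alpha=0$. Since $\tilde\psi^\top\Gamma^{-1}\tilde\psi$ is non-increasing, $\tilde\psi\to0$. ∎

By Theorem 2, no condition with these properties is Borel.

### B. Identifying the Excited Component

By (4), every limit point of $\tilde\psi$ lies in $\mathcal W^\star$. Hence $\xi^\top\tilde\psi\to0$ for every $\xi$ in the PE subspace. Requiring the same of the subspace in a $\mathcal C$-decomposition restores rigidity without any measurability hypothesis, and for a much larger family of laws.

Fix $\psi\in\mathbb R^2$, $\hat\psi(0)\ne\psi$ and $\Gamma\succ0$. A *gradient-type law* has the form
$$\dot{\hat\psi}=-\Gamma w\eta,$$
where $\eta$ is a locally integrable scalar signal whose restriction to each interval $[0,t]$ is determined by that of $w$. The rule producing $\eta$ is otherwise arbitrary and may depend on $\psi$. This covers the static and dynamic error models of [1], normalization, and scalar gain schedules.

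**Theorem 4.** *Let $\mathcal C$ be any excitation condition under which every regular planar regressor $w$ has a $\mathcal C$-decomposition, with subspace $\mathcal S(w)$. Suppose some gradient-type law achieves $\xi^\top\tilde\psi\to0$ for all such $w$ and all $\xi\in\mathcal S(w)$. Then every member of $\mathcal C$ is PE.*

*Proof.* Otherwise some scalar $u\in\mathcal C$ is not PE, and all regressors $ug$ with $g$ bounded are regular. Put
$$x:=\frac{\Gamma^{-1/2}\tilde\psi}{\|\Gamma^{-1/2}\tilde\psi(0)\|},$$
and choose an orthonormal basis $p_1,p_2$ with $p_2=x(0)$. Define
$$\theta_k:=\tfrac14\sin\log(1+k),\qquad m_k:=p_1+p_2\tan\theta_k,\qquad n_k:=p_2\cos\theta_k-p_1\sin\theta_k.$$
For $\sigma\in\{0,1\}$, let $w^\sigma$ equal $u\,\Gamma^{-1/2}m_k$ on the epochs $I_k$ with $k\equiv\sigma\pmod 2$, and zero on the others.

We choose the epochs recursively. Suppose $t_0,\dots,t_k$ are fixed, and let $\sigma\equiv k$. Consider the regular regressor that agrees with $w^\sigma$ before $t_k$ and equals $u\,\Gamma^{-1/2}m_k$ forever after. By (C1), (C2) and Lemma 1a), its subspace is spanned by $\Gamma^{-1/2}m_k$. The hypothesis gives $m_k^\top x\to0$ for this regressor. Choose $t_{k+1}\ge t_k+1$ such that
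$$|m_k^\top x(t_{k+1})|\le2^{-k-2}.$$
By causality, the same inequality holds under $w^\sigma$.

Now fix $\sigma$ and run the law with $w^\sigma$. For $k\equiv\sigma$, the state $x$ moves along $m_k\perp n_k$ during $I_k$ and is constant during $I_{k+1}$. Apply Lemma 2 to $x(t_k)$ and $n_k$ along these indices. Since $\|n_{k+2}-n_k\|\le1/(2k+2)$, we have $\Delta\le\pi^2/48<1/4$. The errors sum to at most $1/2$, and $|b_0|\ge\cos(1/4)>0.96$. Hence
$$x(t_{k+2})=c_kn_k+o(1),\qquad |c_k|\ge1/5.$$
Along either parity, $\theta_k$ accumulates at both $1/4$ and $-1/4$. Thus $\xi^\top\Gamma^{1/2}x\to0$ forces $\xi=0$. It follows that $\mathcal S(w^\sigma)=\{0\}$.

In particular, neither of the signals $u_\sigma:=p_1^\top\Gamma^{1/2}w^\sigma$ belongs to $\mathcal C$. But $u_0+u_1=u\in\mathcal C$. This contradicts Lemma 1a) for the regular regressor $(u_0,u_1)$. ∎

## V. Weaker Requirements

We return to Borel conditions and consider two ways of asking for less.

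### A. Regressors With One Weak Direction

For $q\ge2$, we say that $w$ has *at most one weak direction* if $\liminf\lambda_2(t)/t>0$. By eigenvalue interlacing, this holds whenever $q-1$ components of $w$ form a PE regressor. On this class a rate can be guaranteed, and an integral test gives the threshold.

**Theorem 5.** *Let $\rho:[1,\infty)\to(0,\infty)$ be such that $\rho(t)/\sqrt t$ is non-decreasing, and consider*
$$\int_1^\infty\sqrt{\frac{\rho(t)}t}\,\frac{dt}t. \tag{5}$$

*a) If (5) converges, then $\limsup\lambda_1(t)/\rho(t)=\infty$ for every $w\in\mathcal C_{\rm pw}$ with at most one weak direction.*

*b) Suppose (5) diverges. Let $\mathcal C\supseteq\mathcal C_{\rm pe}$ be a Borel excitation condition under which every planar regressor has a $\mathcal C$-decomposition. Then $\mathcal C$ contains a regressor $(1,f)$ with $\lambda_1(t)/\rho(t)\to0$.*

*Proof.* Put $r_k:=\sqrt{\rho(2^k)/2^k}$. Since $\rho$ is increasing, (5) converges exactly when $\sum_kr_k$ does.

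a) Suppose instead that $\lambda_1(2^k)\le K\rho(2^k)$ for all $k$. For some $c>0$ and all large $k$, we have $\lambda_2(2^k)\ge c2^k$. Choose unit eigenvectors $\alpha_k$ for $\lambda_1(2^k)$, with signs such that $\alpha_k^\top\alpha_{k+1}\ge0$. Since $G(2^k)\preceq G(2^{k+1})$,
$$c2^k\big(1-(\alpha_k^\top\alpha_{k+1})^2\big)\le\alpha_{k+1}^\top G(2^k)\alpha_{k+1}\le K2^{k+1}r_{k+1}^2.$$
Thus $\|\alpha_{k+1}-\alpha_k\|\le2\sqrt{K/c}\,r_{k+1}$, and $\alpha_k$ converges to a unit vector $\alpha$. But then
$$2^{-k/2}\|\alpha^\top w\|_{L^2[0,2^k]}\le\sqrt K\,r_k+\|w\|_\infty\|\alpha-\alpha_k\|\to0.$$
So $\alpha^\top w$ has zero average power, contradicting $w\in\mathcal C_{\rm pw}$.

b) Put $H_k:=r_1+\dots+r_k$ and $s_k:=\sum_{i=1}^kr_i/H_i$. Then $H_k\to\infty$, and $s_k\to\infty$ by the Abel–Dini theorem. Take $t_k:=2^k$ for $k\ge1$. Lemma 3, with $v=1$, gives $(1,f_a)\in\mathcal C$ for some $a$.

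For $t\in I_k$, we have on $[0,t]$
$$F_a(s_k)-f_a=\sum_{i=1}^k\big(F_a(s_i)-F_a(s_{i-1})\big)\mathbf 1_{[0,2^i)}.$$
Evaluate $G(t)$ at the vector $(F_a(s_k),-1)$, whose norm is at least one. The triangle inequality in $L^2$ and the monotonicity of $\rho(t)/\sqrt t$ give
$$\sqrt{\lambda_1(t)}\le\sum_{i=1}^k\frac{r_i2^{i/2}}{H_i}=\sum_{i=1}^k\frac{\sqrt{\rho(2^i)}}{H_i}\le\sqrt{\rho(t)}\sum_{i=1}^k\frac{2^{-(k-i)/4}}{H_i}.$$
The last sum tends to zero as $k\to\infty$. ∎

Recall that $\mathcal C_{\rm pw}$ is Borel and decomposes every regressor, while $(1,f)$ has at most one weak direction. The two parts therefore match. Taking $\rho(t)=t/\log^p(t+e^{2p})$ with $p>0$ shows that the rate $t/\log^pt$ can be guaranteed along a sequence of times exactly when $p>2$.

### B. A Single Complement

Say that $w$ *splits* under $\mathcal C$ if the conclusion of Definition 3 holds for some $\mathcal S$ and at least one complement $\mathcal V$. Call $\mathcal C$ *open* if its scalar members form an open set in the norm $\|\cdot\|_\infty$. Both $\mathcal C_{\rm pe}$ and $\mathcal C_{\rm pw}$ are open.

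**Theorem 6.** *Let $\mathcal C\supseteq\mathcal C_{\rm pe}$ be an open Borel excitation condition under which every regressor in $\mathbb R^4$ splits. Then $\mathcal C$ contains a regressor in $\mathbb R^4$ for which (1) converges for no $\Gamma\succ0$.*

*Proof.* For $\theta\in\mathbb T:=\mathbb R/2\pi\mathbb Z$, let $Q(\theta)$ be block diagonal, with blocks the planar rotations by $\theta$ and $3\theta$. Put
$$\nu(\theta):=\tfrac1{\sqrt2}(\cos\theta,\sin\theta,\cos3\theta,\sin3\theta)=Q(\theta)\nu(0),\qquad\mathcal K:=\nu(\mathbb T).$$
We have $\nu(\theta+\pi)=-\nu(\theta)$, and $\alpha^\top\nu(\cdot)$ is a non-zero trigonometric polynomial for each $\alpha\ne0$. Hence every hyperplane through the origin meets $\mathcal K$ in a non-empty finite set.

Choose a $1$-periodic regressor $\phi$ with $\int_0^1\phi\phi^\top d\tau=I-\nu(0)\nu(0)^\top$. Take epochs $I_k$ of length $k+1$, and put $s_k:=\log(1+k)$. For $a\in\mathbb T^{\mathbb N}$, let $\Theta_a$ be the path that travels from $a_j$ to $a_{j+1}$ during $[j,j+1]$, at constant speed along the counterclockwise arc of length less than $2\pi$. Define
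$$w_a(t):=Q(\Theta_a(s_k))\phi(t),\qquad t\in I_k.$$

On each unit interval in $I_k$, the integral of $w_aw_a^\top$ is $I-\nu_k\nu_k^\top$, where $\nu_k:=\nu(\Theta_a(s_k))$. Since $\|\nu_{k+1}-\nu_k\|=O(1/k)$, Proposition 2 applies to every $w_a$. Moreover, $\alpha^\top w_a$ is PE for every unit vector $\alpha\notin\mathcal K$, because $\max_\theta|\alpha^\top\nu(\theta)|<1$. Thus the failing unit directions are the vectors $\nu(\theta)$ with $\theta$ in
$$Z(a):=\{\theta\in\mathbb T:\nu(\theta)^\top w_a\notin\mathcal C\}.$$
This set is closed because $\mathcal C$ is open.

If $Z(a)$ is empty for some $a$, then the splitting of $w_a$ has no second component. In that case $w_a\in\mathcal C$, as required. Suppose instead that $Z(a)$ is never empty.

For a non-empty open arc $J$, let $\mathcal A_J:=\{a:Z(a)\cap J\ne\emptyset\}$. The map $(a,\theta)\mapsto\nu(\theta)^\top w_a$ is Borel. Hence $\mathcal A_J$ is a projection of a Borel set and has the Baire property. By (C2), it is invariant under changes of finitely many coordinates.

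Adding a constant to every entry of $a$ translates $Z(a)$ by that constant. Finitely many translates of $J$ cover $\mathbb T$, so finitely many translates of $\mathcal A_J$ cover $\mathbb T^{\mathbb N}$. Thus $\mathcal A_J$ is not meager, and by the zero–one law it is comeager. Intersecting over a countable base of arcs gives an $a$ for which $Z(a)$ is dense. Therefore $Z(a)=\mathbb T$.

Consider a splitting of this $w_a$. All directions in $\mathcal S^\perp$ fail, so the unit sphere of $\mathcal S^\perp$ lies in $\mathcal K$. Hyperplanes meet $\mathcal K$ in finite sets, which forces $\dim\mathcal S^\perp\le1$. Then $\dim\mathcal V^\perp\ge3$, so $\mathcal V^\perp$ meets $\mathcal K$ and contains a non-zero failing direction. By (C1), this contradicts $w_1\in\mathcal C$. ∎

We do not know whether openness can be removed from Theorem 6.

## VI. Conclusion

Among effective Borel excitation conditions implied by PE, only PE itself decomposes every regular regressor along every complement, and it decomposes no other regressor. In this sense the PE decomposition of [1] cannot be improved. An effective condition that decomposes all bounded regressors does exist, but it is necessarily non-Borel. A Borel condition that does so can guarantee no rate in general. For regressors with at most one weak direction, it can guarantee $t/\log^pt$ along a sequence of times precisely when $p>2$.
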